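# Constant Orders Can Beat Every Projected Inventory Level Policy in Lost Sales Inventory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare projected inventory level (PIL) policies with constant order policies in the periodic review lost sales system with i.i.d. demand, real-valued orders and the average cost criterion. The best PIL policy is known to be no worse than the best constant order for exponential demand, and worse by at most a constant $M$ when demand has a finite third moment. We show that this constant cannot be removed. For every nondegenerate discrete demand with finite mean, and almost every penalty cost above an explicit threshold, a constant order strictly beats all PIL policies at every sufficiently long leadtime $L$. The difference is at least of order $L^{-3/2}\gamma^L$ for an explicit $\gamma<1$. This order is exact if demand is also compound Poisson. We then show that $M$ is at most $11$ times the holding cost times the ratio of the third absolute central moment to the variance. Three-point distributions with any prescribed mean and variance attain this bound up to an absolute factor. Finally, we construct a demand with finite moments of all orders below two for which no finite $M$ exists.

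**Keywords:** Lost Sales, Projected Inventory Level, Constant Order Policy, Lower Bounds

## 1. Introduction

When unmet demand is lost, the optimal replenishment decision depends on every outstanding order. Computing it is impractical at long leadtimes, so it matters which simple policies perform well there. The benchmark is the constant order policy, which ignores the state of the system. Goldberg et al. (2016) prove that it is asymptotically optimal as the leadtime $L$ grows. Xin and Goldberg (2016) bound its optimality gap by $O(\gamma^L)$, where $\gamma<1$ is a Chernoff rate.

The PIL policy of van Jaarsveld and Arts (2024) uses the whole state. It chooses each order so that the expected stock on arrival equals a target. They prove that the best PIL policy dominates the best constant order at every leadtime when demand is exponential, and they report the same ranking in experiments. Moradi et al. (2025) extend the comparison to general demand, up to an additive constant $M$ that is independent of the penalty cost and the leadtime. Their result was first stated under a finite second moment; the revised version assumes a finite third moment.

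Later work treats fixed costs and long leadtimes. Moradi et al. (2026) observe that a coupling argument makes PIL policies asymptotically optimal in that regime. A preprint of Yuan, Guan and Jiang, which we know only through Tong and Xu (2026), reports an exponential guarantee.

All of these results are upper bounds, and they leave open whether $M$ is needed at all. The revised version of Moradi et al. (2025) finds numerically that one explicit target can lose slightly to a constant order. We know of no earlier proof that the best target can lose. We show the following.

1. Dominance typically fails for discrete demand. For each nondegenerate discrete distribution with finite mean, and almost every penalty cost above a threshold, all PIL policies lose to a constant order at all sufficiently long leadtimes. This includes geometric demand, the discrete counterpart of exponential demand. For Poisson, geometric and negative binomial demand we find the exact order of the difference.
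2. In the worst case, $M$ is proportional to the third absolute central moment divided by the variance. No bound in terms of the holding cost, mean and variance alone is possible.
3. Under finite variance, the relative excess cost of the best PIL policy vanishes as the penalty cost grows, uniformly in the leadtime. No weaker moment condition guarantees this, or that $M$ is finite.

Two mechanisms are at work. With discrete demand, the best constant order almost always sits at a kink of its cost function. Small fluctuations in the orders then have a first order cost, and a PIL policy cannot avoid them. With rare bulk demands, a PIL policy replaces the depleted stock in one large order and loses small sales until it arrives. A constant order starts to rebuild the stock at once.

Section 2 gives the model and the results. Section 3 treats discrete demand, Section 4 treats the size of $M$, and Section 5 concludes. The lemmas are proved in the Appendix.

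## 2. Model and main results

### 2.1. Model

Demands $D_t$ are i.i.d. copies of a nonnegative, nondegenerate random variable $D$ with finite mean $\mu$ and variance $\sigma^2\le\infty$. We index them by $t\in\mathbb Z$, put $\mathcal F_t:=\sigma(D_i:i<t)$, and write $D_{[a,b]}:=\sum_{t=a}^bD_t$. Other sums are written in the same way.

The order $q_t\in\mathbb R_+$ arrives in period $t$ and is placed in period $t-L$, where $L\ge1$. It is therefore $\mathcal F_{t-L}$-measurable. The system starts empty: $J_0=q_0=\dots=q_{L-1}=0$. The stock after receipt, the leftover stock and the lost sales are
$$X_t=J_t+q_t,\qquad J_{t+1}=(X_t-D_t)^+,\qquad \ell_t=(D_t-X_t)^+.$$
With holding cost $h>0$ and penalty cost $p\ge0$, the cost-rate of a policy $\pi$ is
$$\mathcal C(\pi):=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[hJ_{t+1}+p\ell_t].$$

The PIL policy $P_\xi$, $\xi\ge0$, orders $q_{t+L}=(\xi-\mathbb E[J_{t+L}\mid\mathcal F_t])^+$. By Lemma 1 of van Jaarsveld and Arts (2024), a system that starts empty always attains the target:
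$$\mathbb E[X_{t+L}\mid\mathcal F_t]=\xi,\qquad t\ge0.\tag{1}$$
In particular, $q_t\le\xi$ and $X_t\le\xi+L\mu$.

Under a given PIL policy, we write $\langle Y_t\rangle:=\lim T^{-1}\sum_{t=0}^{T-1}\mathbb E[Y_t]$ for a sequence with bounded means. The limit is taken along horizons that attain the limit superior in $\mathcal C(P_\xi)$, thinned so that all averages in the proof at hand exist. Shifting $t$ by a constant does not change an average. Since $X_t-D_t=J_{t+1}-\ell_t$,
$$\mathcal C(P_\xi)=h\langle J_t\rangle+p(\mu-\langle q_t\rangle)=h(\xi-\mu)+(h+p)\langle\ell_t\rangle.\tag{2}$$

The constant order policy $C_r$ orders $r\in[0,\mu)$ in each period. Put $W_k:=kr-D_{[1,k]}$ and $W_{t,k}:=kr-D_{[t-k+1,t]}$. The stationary inventory and lost sales under $C_r$ are
$$\hat J_{t+1}:=\max_{k\ge0}W_{t,k},\qquad \hat\ell_t:=(D_t-r-\hat J_t)^+,$$
and $\mathbb E[\hat\ell_t]=\mu-r$. Spitzer's identity gives (see Xin and Goldberg 2016)
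$$\mathcal C(C_r)=hH(r)+p(\mu-r),\qquad H(r):=\mathbb E[\hat J_0]=\sum_{k\ge1}\frac{\mathbb E[W_k^+]}k.\tag{3}$$
Thus $H$ is convex, with left and right derivatives
$$H^-(r)=\sum_{k\ge1}\mathbb P\{W_k>0\},\qquad H^+(r)=\sum_{k\ge1}\mathbb P\{W_k\ge0\}.$$
Let $r_p$ minimize (3). We study
$$\Delta(p,L):=\inf_{\xi\ge0}\mathcal C(P_\xi)-\mathcal C(C_{r_p}),\qquad M(D):=\sup_{p\ge0,\ L\ge1}\Delta(p,L).$$
The target $\xi$ may depend on both $p$ and $L$. A lower bound on $\Delta$ therefore applies to every rule for choosing it.

### 2.2. Main results

Let $d:=\operatorname{ess\,inf}D$, and define
$$p_0:=h\,\frac{\mathbb P\{D=d\}}{\mathbb P\{D>d\}},\qquad \mathcal K:=\bigcup_{d<r<\mu}\big(hH^-(r),\,hH^+(r)\big).$$
If $p$ lies in the interval indexed by $r$, then $r_p=r$. For a given $r$, let $\varphi(u):=\mathbb E[e^{u(r-D)}]$, $u\ge0$. When $d<r<\mu$, this function has a unique minimizer $s>0$, and $\gamma:=\varphi(s)\in(0,1)$.

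**Theorem 1.** *Let $D$ be discrete, that is, concentrated on a countable set. Then the open set $\mathcal K$ contains Lebesgue almost every $p>p_0$. Fix $p\in\mathcal K$ and define $\varphi,s,\gamma$ at $r=r_p$.*

*(a) There are $c>0$ and $L_0$ such that $\Delta(p,L)\ge cL^{-3/2}\gamma^L$ for all $L\ge L_0$.*

*(b) If $\varphi(2s)<1$, there is $c'<\infty$ such that $\Delta(p,L)\le c'L^{-3/2}\gamma^L$ for all $L$. The condition holds if $D$ is compound Poisson, and hence for Poisson, geometric and negative binomial demand.*

The threshold cannot be lowered. For $p\le p_0$ the constant order $d$ is best, and $P_d$ coincides with $C_d$.

As an example, let $h=1$, $\mathbb P\{D=0\}=1/3$ and $\mathbb P\{D=2\}=2/3$. Then $H^-(1)=3$ and $H^+(1)=5$. So for each $p\in(3,5)$, ordering one unit per period beats every PIL policy once $L$ is large.

Part (a) also bounds the optimality gap of the best PIL policy from below. Under the condition in (b), Theorem 1 and the bound of Xin and Goldberg (2016) show that this gap equals $\gamma^{L+o(L)}$.

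The next two results concern the uniform bound. Write $\mu_3:=\mathbb E|D-\mu|^3$.

**Theorem 2.** *(a) If $\mu_3<\infty$, then $M(D)\le11\,h\mu_3/\sigma^2$.*

*(b) For any $\mu,\sigma>0$, there are three-point demand distributions with mean $\mu$, variance $\sigma^2$ and arbitrarily large $\mu_3$ such that $M(D)\ge10^{-7}h\mu_3/\sigma^2$.*

*(c) For every $L\ge1$, there are a penalty cost $p$ and a bounded demand with a density such that $\Delta(p,L)>0$.*

**Theorem 3.** *(a) If $\sigma^2<\infty$, then $\limsup_{p\to\infty}\sup_{L\ge1}\Delta(p,L)/\mathcal C(C_{r_p})\le0$.*

*(b) Let $f:\mathbb R_+\to[1,\infty)$ be nondecreasing and unbounded. There are a demand $D$ with finite mean and $\mathbb E[D^2/f(D)]<\infty$, and sequences $p_k,L_k\to\infty$, such that*
$$\Delta(p_k,L_k)\to\infty\qquad\text{and}\qquad\Delta(p_k,L_k)\ge10^{-8}\,\mathcal C(C_{r_{p_k}}).$$

Taking $f(x)=\log(e+x)$ gives a demand with all moments of order below two and $M(D)=\infty$. We have not optimized the numerical constants.

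## 3. Proof of Theorem 1

We show that order fluctuations cost an amount proportional to their size. We then show that every PIL policy has fluctuations of order at least $L^{-3/2}\gamma^L$, and that the information it uses is worth exponentially less. In this section, the constants $c_i$ are positive and depend only on $D$, $h$ and $p$.

### 3.1. Kinks and random walk estimates

**Lemma 1.** *If $D$ is discrete, then $(p_0,\infty)\setminus\mathcal K$ has Lebesgue measure zero. If $D$ is compound Poisson and $d<r<\mu$, then $\varphi(2s)<1$.*

Now fix $p\in\mathcal K$ and $r=r_p$. Define
$$\beta_L:=\mathbb P\Big\{\min_{0\le k\le L}W_k\ge0\Big\},\qquad g_L(x):=\mathbb E\Big[\big(x+\min_{0\le k\le L}W_k\big)^+\Big].$$
Suppose $r$ units arrive in each period. Then $\beta_L$ is the probability that an empty system loses no sale in $L$ periods, and $g_L(x)$ is the expected part of an extra initial stock $x$ that survives those periods.

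**Lemma 2.** *(a) $\beta_L\le\gamma^L$ for all $L$, and $\beta_L\ge c_1L^{-3/2}\gamma^L$ for all large $L$.*

*(b) $g_L(x)\le c_2(1+x)e^{sx}L^{-3/2}\gamma^L$ for all $x\ge0$ and all $L$.*

*(c) If $\varphi(u)<1$, then $\mathbb E[e^{u\hat J_0}]\le1/(1-\varphi(u))$.*

### 3.2. Order fluctuations

Since $H^-(r)<H^+(r)$, we can fix $n\ge1$ with $\mathbb P\{W_n=0\}>0$. Under $P_\xi$, put $\delta_t:=q_t-r$ for $t\ge0$ and $\delta_t:=0$ for $t<0$. We measure fluctuations by
$$A_t:=\delta_{[t-n+1,t]}.$$

Like Xin and Goldberg (2016), we use that inventory is a maximum of linear functions of the orders. The additional point is that the maximum has ties with positive probability, which yields a strictly positive first order term.

**Lemma 3.** *For all $\xi\ge0$ and $L\ge1$,*
$$\mathcal C(P_\xi)-\mathcal C(C_r)\ge\Big\langle|A_t|\big(c_3-c_4\gamma^Le^{s\hat J_{t-L}}\big)\Big\rangle.$$

A PIL policy must respond to each demand, because that demand affects the stock one leadtime later whenever no sale is lost in between.

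**Lemma 4.** *For all $\xi\ge0$ and $L\ge1$, $\langle|A_t|\rangle\ge c_5\beta_L$.*

### 3.3. Cost-rate difference at long leadtimes

For the upper bound we couple the two policies and follow their squared inventory difference. This idea is due to Moradi et al. (2026). We need the following quantitative form.

**Lemma 5.** *If $\xi=r+H(r)$, then $|\mathcal C(P_\xi)-\mathcal C(C_r)|\le(h+p)\,\mathbb E[g_L(\hat J_0)^2]^{1/2}$.*

*Proof of Theorem 1.* Lemma 1 gives the claims about $\mathcal K$ and about compound Poisson demand.

(a) Let $\bar\xi:=\mu+(\mathcal C(C_r)+1)/h$. If $\xi>\bar\xi$, then (2) gives $\mathcal C(P_\xi)\ge\mathcal C(C_r)+1$. If $\xi\le\bar\xi$, then $|A_t|\le n\bar\xi$.

Choose $\zeta>0$ with $\varphi((1+\zeta)s)<1$. Every $z\ge0$ satisfies $z\le c_3/2+(2/c_3)^\zeta z^{1+\zeta}$. Apply this to $z=c_4\gamma^Le^{s\hat J_{t-L}}$ in Lemma 3. By Lemmas 2(c) and 4, uniformly in $\xi\le\bar\xi$,
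$$\mathcal C(P_\xi)-\mathcal C(C_r)\ge\frac{c_3}2\langle|A_t|\rangle-c_6\gamma^{(1+\zeta)L}\ge\frac{c_3c_5}2\beta_L-c_6\gamma^{(1+\zeta)L}.$$
Lemma 2(a) now gives (a).

(b) If $\varphi(2s)<1$, then $\varphi(u)<1$ for some $u>2s$. Lemma 2(c) gives $\mathbb E[(1+\hat J_0)^2e^{2s\hat J_0}]<\infty$. The bound follows from Lemmas 2(b) and 5. ∎

## 4. Proof of Theorems 2 and 3

### 4.1. Upper bounds

Fix $r\in[0,\mu)$ and put $\varepsilon:=\mu-r$. A variance balance of the kind used by Kingman (1962) reduces the comparison to the lost sales of the constant order policy.

**Lemma 6.** *If $\sigma^2<\infty$, then $2\varepsilon H(r)=\sigma^2-\operatorname{Var}[\hat\ell_0]$. Moreover, for $\xi=r+\sigma^2/(2\varepsilon)$ and all $p$ and $L$,*
$$\mathcal C(P_\xi)-\mathcal C(C_r)\le\frac{h\operatorname{Var}[\hat\ell_0]}{2\varepsilon}.$$

The next estimate is an overshoot bound in the spirit of Mogul'skii (1973). We give a direct proof.

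**Lemma 7.** *If $\mu_3<\infty$, then $\mathbb E[\hat\ell_0^2]\le18\,\varepsilon\,\mathbb E|D-r|^3/\mathbb E(D-r)^2$.*

*Proof of Theorems 2(a) and 3(a).* Take $r=r_p$. If $\varepsilon>\sigma/20$, Lemma 6 gives $\operatorname{Var}[\hat\ell_0]\le\sigma^2$, and so $\Delta\le10h\sigma\le10h\mu_3/\sigma^2$. If $\varepsilon\le\sigma/20$, Minkowski's inequality gives $\mathbb E|D-r|^3\le1.05^3\mu_3$. Lemmas 6 and 7 then give $\Delta\le9\cdot1.05^3h\mu_3/\sigma^2<11h\mu_3/\sigma^2$.

Now assume only $\sigma^2<\infty$. Since $H^+(r_p)\ge p/h$, we have $\mathbb E[\hat\ell_0]=\varepsilon\to0$ as $p\to\infty$. Since $\hat\ell_0\le D_0$, dominated convergence gives $\operatorname{Var}[\hat\ell_0]\to0$. By Lemma 6 and $\mathcal C(C_r)\ge hH(r)$,
$$\sup_L\frac{\Delta(p,L)}{\mathcal C(C_{r_p})}\le\frac{\operatorname{Var}[\hat\ell_0]}{\sigma^2-\operatorname{Var}[\hat\ell_0]}\to0.\qquad∎$$

### 4.2. Demand with rare bulk periods

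Let $D_t=(1-B_t)U_t+B_tG_t$, where the three sequences are i.i.d. and mutually independent:

- $B_t$ is Bernoulli with mean $\lambda\in(0,1)$ and marks a bulk period.
- The regular demand $U_t\ge0$ is bounded, with mean $m$ and variance $v>0$.
- The bulk demand satisfies $G_t\ge a>0$ and has finite mean $g$.

We add the past of these sequences to $\mathcal F_t$. This does not change the PIL policy.

We choose $p=h(1-\lambda)/\lambda$. The cost of a regular period is $h(X_t-D_t)+(h+p)\ell_t$, and the cost of a bulk period is $p(D_t-X_t)+(h+p)J_{t+1}$. For this $p$, the terms in $X_t$ cancel in expectation. Put
$$V_t:=(1-B_t)\ell_t+B_tJ_{t+1}.$$
Both types of policy then satisfy
$$\mathcal C(\pi)=h(1-\lambda)(g-m)+h\,z(\pi),\tag{4}$$
where $z(P_\xi):=\langle V_t\rangle/\lambda$ and $z(C_r)$ is the stationary mean of $V_t/\lambda$. So the policies differ only through regular sales that are lost and stock that survives a bulk period.

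**Lemma 8.** *Let $\theta:=\lambda L$, $\rho:=(1-\lambda)^L$ and $\omega:=\mathbb E[(U_{[1,L]}-Lm)^+]$. For every $\xi\ge0$,*
$$z(P_\xi)\ge\frac{\rho^2\omega-\theta m-\theta^2g}{1+\theta+\theta^2}.$$

**Lemma 9.** *If $r>m$ and $\varphi(u)\le1$ for some $u>0$, then $r<\mu$ and*
$$z(C_r)\le\frac{v}{2(r-m)}+\frac{e^{-u(a-r)}}u.$$

We now choose parameters that separate the two bounds.

**Proposition 1.** *Fix $b,v_0>0$, and let $\theta=10^{-4}$ and $K=2\cdot10^6$. There is $L_1$, depending only on $b$ and $v_0$, with the following property. Suppose that $L\ge L_1$, $0\le U_t\le b$ and $v\ge v_0$. Put $w=\sqrt{vL}$, $\lambda=\theta/L$, $p=h(1-\lambda)/\lambda$ and $a=m+Kw$. If $G_t\ge a$ and $g\le2a$, then*
$$\Delta(p,L)\ge hw/4\qquad\text{and}\qquad\mathcal C(C_{r_p})\le5\cdot10^6\,hw.$$

*Proof.* All limits are for $L\to\infty$ and are uniform over the admissible distributions. The Berry–Esseen theorem and uniform integrability give $\omega/w\to1/\sqrt{2\pi}>0.398$. Also $\rho\to e^{-\theta}$, $m/w\to0$ and $\theta^2g/w\le0.04+o(1)$. By Lemma 8, $\inf_\xi z(P_\xi)\ge0.355w$ for large $L$.

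Take $r=m+5w/L$ and $u=10^{-5}/w$. Then $u(a-r)\to20$, and a Taylor expansion gives
$$L(\varphi(u)-1)\le5\cdot10^{-5}+\tfrac12\,10^{-10}-\theta(1-e^{-20})+o(1).$$
This is negative for large $L$, so Lemma 9 gives
$$z(C_r)\le\big(0.1+10^5e^{-20}+o(1)\big)w\le0.101w.$$
Both claims follow from (4). ∎

### 4.3. The examples

*Proof of Theorem 2(b).* Let $U^\circ$ be a two-point variable with mean $0$, variance $1$ and smaller value above $-\mu/\sigma$. Let $D^\circ$ equal $K\sqrt L$ with probability $\theta/L$, and $U^\circ$ otherwise. As $L\to\infty$,
$$\mathbb E[D^\circ]\to0,\qquad\operatorname{Var}[D^\circ]\to1+\theta K^2,\qquad\mathbb E|D^\circ-\mathbb ED^\circ|^3\sim\theta K^3\sqrt L.$$
Choose $m$ and $v$ so that $D=m+\sqrt v\,D^\circ$ has mean $\mu$ and variance $\sigma^2$. Then $m\to\mu$ and $v\to\sigma^2/(1+\theta K^2)$. For large $L$, demand is positive and Proposition 1 applies with $G_t=a$. Hence $M(D)\ge hw/4$, while
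$$\frac{\mu_3}{\sigma^2}\sim\frac{\theta K^2}{1+\theta K^2}\,Kw\to\infty.$$
The claim follows because $1/(4K)>10^{-7}$. ∎

*Proof of Theorem 2(c).* Fix $L$. Let $U_t$ be uniform on $[0,1]$ and $G_t$ uniform on $[a,a+1]$, with $a=\lambda^{-3/2}$. As $\lambda\to0$, Lemma 8 gives $\inf_\xi z(P_\xi)\ge\omega-o(1)$.

Take $r=m+v/\omega$ and $u=\lambda/(2r)$. Then $\varphi(u)\le e^{\lambda/2}(1-\lambda+\lambda e^{-ua})<1$ for small $\lambda$. Lemma 9 gives $z(C_r)\le\omega/2+o(1)$. By (4), $\Delta(p,L)>0$ for small $\lambda$. ∎

*Proof of Theorem 3(b).* Let $\nu$ be the uniform law on $\{1,3\}$, and let $[x]$ denote the unit mass at $x$. The law of $D$ will be
$$(1-\lambda_1)\nu+\sum_{j\ge1}(\lambda_j-\lambda_{j+1})[a_j].$$
Start with $\lambda_0=1$ and $a_0=3$. Given the earlier choices and an integer $L_k$, put $\lambda_k=\theta/L_k$. For large $L_k$, let $U^{(k)}$ have the law proportional to
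$$(1-\lambda_1)\nu+\sum_{1\le j<k}(\lambda_j-\lambda_{j+1})[a_j].$$
This variable is bounded by $a_{k-1}$ and has variance at least $1/2$. Define $w_k$, $p_k$ and $a_k$ from it as in Proposition 1.

As $L_k\to\infty$, we have $a_k\to\infty$ while $\lambda_ka_k^2$ stays bounded. We can therefore choose $L_k\ge\max\{k,L_1(a_{k-1},1/2)\}$, with $L_1(\cdot,\cdot)$ the threshold of Proposition 1, such that
$$a_k>a_{k-1},\qquad\lambda_ka_k\le\tfrac12\lambda_{k-1}a_{k-1},\qquad\lambda_ka_k^2/f(a_k)\le2^{-k}.$$
Then $\mathbb E[D]$ and $\mathbb E[D^2/f(D)]$ are finite.

For each $k$, call a period bulk if $D_t\ge a_k$. This has probability $\lambda_k$, and the regular demand has the law of $U^{(k)}$. The bulk demand has mean at most $\lambda_k^{-1}\sum_{j\ge k}\lambda_ja_j\le2a_k$. Proposition 1 gives
$$\Delta(p_k,L_k)\ge hw_k/4\ge10^{-8}\,\mathcal C(C_{r_{p_k}}),$$
and $w_k\ge\sqrt{L_k/2}\to\infty$. ∎

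## 5. Concluding remarks

The additive constant in the bound of Moradi et al. (2025) is necessary. It is positive for every nondegenerate discrete demand with finite mean, and its worst-case order is $h\mu_3/\sigma^2$. The relative cost differences that we prove are small, so they are consistent with the good numerical performance of PIL policies.

Two questions remain open. We do not know whether $M(D)$ is finite for every demand with finite variance and infinite third moment. Theorem 2(b) rules out a bound through the first two moments, but not finiteness for each fixed distribution. We also do not know whether Theorem 1(b) holds without the condition $\varphi(2s)<1$.

## Appendix

### A. Proof of Lemma 1

On $[0,\mu)$, the function $H^+$ is finite by Chernoff's bound. It is the distribution function of the sum over $k$ of the laws of $D_{[1,k]}/k$. If $D$ is discrete, this measure is purely atomic. The disjoint intervals $(H^-(r),H^+(r))$ with $d<r\le r'$ therefore have total length $H^+(r')-H^+(d)$. So they cover $(H^+(d),H^+(r'))$ up to a null set.

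We have $hH^+(d)=h\sum_{k\ge1}\mathbb P\{D=d\}^k=p_0$. At $r=\mu$, Jensen's inequality gives $\mathbb E[W_k^+]\ge\mathbb E[W_1^+]>0$. By (3) and monotone convergence, $H(r')\to\infty$ as $r'\uparrow\mu$. Hence $H^+(r')\to\infty$, which proves the first claim.

If $D$ is compound Poisson with rate $\alpha$ and jump size $Y>0$, then $\Lambda:=\log\varphi$ has derivative $\Lambda'(u)=r-\alpha\mathbb E[Ye^{-uY}]$. This derivative is strictly concave and vanishes at $s$. Thus
$$\Lambda(2s)=\int_0^s\big(\Lambda'(s+u)+\Lambda'(s-u)\big)\,du<0.\qquad∎$$

### B. Proof of Lemma 2

Let $\tilde{\mathbb P}$ have density $e^{sW_L}/\gamma^L$. Under $\tilde{\mathbb P}$, the first $L$ increments of $W$ are i.i.d., centered and nondegenerate, with all moments finite.

(a) Chernoff's bound gives $\beta_L\le\mathbb P\{W_L\ge0\}\le\gamma^L$. If $W_L\ge0$, rotate the increments cyclically so that they start just after a minimum of $W_0,\dots,W_{L-1}$. All partial sums are then nonnegative. Hence, for any $b>0$,
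$$\beta_L\ge L^{-1}\mathbb P\{W_L\ge0\}\ge L^{-1}\gamma^Le^{-sb}\,\tilde{\mathbb P}\{0\le W_L\le b\}.$$
Fix $b$ sufficiently large. By the Berry–Esseen theorem, the last probability is at least a positive multiple of $L^{-1/2}$ for large $L$.

(b) Lemma 2.2 of Aïdékon and Shi (2014) applies to every centered random walk with finite positive variance. It gives a constant $c$ such that, for all $x,j\ge0$ and $L\ge1$,
$$\tilde{\mathbb P}\Big\{\min_{k\le L}W_k\ge-x,\ j\le x+W_L\le j+1\Big\}\le c(1+x)(j+2)L^{-3/2}.$$
Therefore
$$g_L(x)\le\mathbb E\Big[x+W_L;\ \min_{k\le L}W_k\ge-x\Big]\le c(1+x)e^{sx}L^{-3/2}\gamma^L\sum_{j\ge0}(j+1)(j+2)e^{-sj}.$$

(c) We have $\mathbb E[e^{u\hat J_0}]\le\sum_{k\ge0}\mathbb E[e^{uW_k}]=\sum_{k\ge0}\varphi(u)^k$. ∎

### C. Proof of Lemma 3

**Ties.** Let $\tau_t^-$ and $\tau_t^+$ be the smallest and largest maximizers of $k\mapsto W_{t,k}$. They are the left and right derivatives of $\hat J_{t+1}$ in $r$. Monotone convergence of difference quotients gives $\mathbb E[\tau_t^\pm]=H^\pm(r)$. Since $p\in\mathcal K$, there is $\alpha\in(0,1)$ with
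$$(1-\alpha)\mathbb E[\tau_t^-]+\alpha\mathbb E[\tau_t^+]=p/h.$$

Let $I_t:=\mathbf 1\{\tau_t^-=0,\ \tau_t^+=n\}$. We claim that $\mathbb E[I_t]>0$. By exchangeability, with positive probability $W_{t,n}=0$ and $D_t\ge\dots\ge D_{t-n+1}$. On that event $W_{t,k}$ is convex in $k\le n$, so $W_{t,k}\le0$ for $k\le n$. Independently, $W_{t,k}<W_{t,n}$ for all $k>n$ with positive probability, because the drift is negative. This proves the claim.

Put $S_t^\pm:=\delta_{[t-\tau_t^\pm+1,t]}$. The inventory recursion gives $J_{t+1}\ge W_{t,k}+\delta_{[t-k+1,t]}$ for $0\le k\le t+1$. Thus
$$J_{t+1}\ge\hat J_{t+1}+\max\{S_t^-,S_t^+\}\qquad\text{on }\{\tau_t^+\le t+1\}.$$
The right side is at most $\hat J_{t+1}+\xi\tau_t^+$, a stationary integrable sequence. The complementary event therefore does not affect the inequality for time averages.

Next, $\max\{x,y\}\ge(1-\alpha)x+\alpha y+\alpha'|x-y|$, where $\alpha':=\min\{\alpha,1-\alpha\}$. Also $|S_t^+-S_t^-|\ge|A_t|I_t$. Define
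$$Y_{t,j}:=(1-\alpha)\mathbf 1\{\tau_t^->j\}+\alpha\mathbf 1\{\tau_t^+>j\},$$
so that $\sum_{j\ge0}\mathbb E[Y_{t,j}]=p/h$. We obtain
$$\langle J_t\rangle-H(r)\ge\Big\langle\sum_{j\ge0}\delta_{t-j}Y_{t,j}\Big\rangle+\alpha'\langle|A_t|I_t\rangle.\tag{5}$$

**Dependence on the past.** Let $Y$ be any $[0,1]$-valued function of $(\tau_t^-,\tau_t^+)$. Fix $t'\le t$ and put $N=t-t'+1$. Let $Y^\circ$ be the same function of the extreme maximizers over $0\le k\le N$. Then $Y^\circ$ is independent of $\mathcal F_{t'}$.

The event $Y\ne Y^\circ$ requires $\tau_t^+>N$, and hence $W_{t,N}+\hat J_{t'}\ge0$. By Chernoff's bound, its probability given $\mathcal F_{t'}$ is at most $\gamma^Ne^{s\hat J_{t'}}$. With Lemma 2(c) and $c:=2/(1-\gamma)$, this gives
$$\big|\mathbb E[Y\mid\mathcal F_{t'}]-\mathbb E[Y]\big|\le c\,\gamma^{t-t'}e^{s\hat J_{t'}}.$$
Put $R_t:=\mathbb E[|A_t|e^{s\hat J_{t-L}}]$, a bounded sequence. Since $A_{t-i}$ is $\mathcal F_{t-i-L}$-measurable, for all $i\ge0$,
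$$|\operatorname{Cov}(A_{t-i},Y)|\le c\gamma^{L+i}R_{t-i},\qquad|\operatorname{Cov}(|A_t|,Y)|\le c\gamma^LR_t.\tag{6}$$

**Conclusion.** Because $A_t-A_{t-1}=\delta_t-\delta_{t-n}$, we have the finite sum $\delta_t=\sum_{k\ge0}(A_{t-kn}-A_{t-kn-1})$. By (6),
$$\sum_{j\ge0}|\operatorname{Cov}(\delta_{t-j},Y_{t,j})|\le2c\sum_{j\ge0}\sum_{i\ge j}\gamma^{L+i}R_{t-i}=2c\gamma^L\sum_{i\ge0}(i+1)\gamma^iR_{t-i}.$$
By dominated convergence, the first term on the right of (5) is at least
$$\frac ph\langle\delta_t\rangle-\frac{2c\gamma^L}{(1-\gamma)^2}\langle R_t\rangle.$$
By (6), the second term is at least $\alpha'\mathbb E[I_0]\langle|A_t|\rangle-c\gamma^L\langle R_t\rangle$. Finally, (2) and (3) give
$$\mathcal C(P_\xi)-\mathcal C(C_r)=h(\langle J_t\rangle-H(r))-p\langle\delta_t\rangle.$$
The terms in $\langle\delta_t\rangle$ cancel, and the lemma follows. ∎

### D. Proof of Lemma 4

Since $d<r<\mu$, there is $\eta>0$ with
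$$b:=\min\big\{\mathbb P\{D\le r-2\eta\},\ \mathbb P\{D\ge r-\eta\}\big\}>0.$$
Consider the $\mathcal F_t$-measurable event
$$\Gamma_t:=\{\delta_{[t,t+k]}\ge-\eta\text{ for }0\le k\le L\}.$$

Given $\mathcal F_t$, the stock $J_t$ and the orders $q_t,\dots,q_{t+L}$ are fixed. Let $\psi(y)$ be the conditional mean of $J_{t+L+1}$ when $D_t$ is set equal to $y$. This function is nonincreasing. By (1), $q_{t+L+1}=\xi-\psi(D_t)$. Hence $A_{t+L+1}=Z-\psi(D_t)$ for an $\mathcal F_t$-measurable $Z$.

Suppose that $\Gamma_t$ holds, that $D_t=r-\eta$, and that $D_{[t+1,t+k]}\le kr$ for all $k\le L$. Then $q_{[t,t+k]}\ge D_{[t,t+k]}$ for $0\le k\le L$, so no sale is lost in these periods. Lowering $D_t$ by $\eta$ then raises $J_{t+L+1}$ by $\eta$. Thus $\psi(r-2\eta)-\psi(r-\eta)\ge\eta\beta_L$ on $\Gamma_t$. On that event,
$$\mathbb E\big[|A_{t+L+1}|\mid\mathcal F_t\big]\ge b(\psi(r-2\eta)-Z)^++b(Z-\psi(r-\eta))^+\ge b\eta\beta_L.$$
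Consequently,
$$\langle|A_t|\rangle\ge b\eta\beta_L\langle\mathbf 1_{\Gamma_t}\rangle.\tag{7}$$

It remains to bound how often $\Gamma_t$ holds. Put $S_i:=\delta_{[0,i-1]}$, so that $S_{i+n}-S_i=A_{i+n-1}$. Let $i^*$ minimize $S_i$ over $t\le i<t+n$. Each $j$ with $i^*<j\le i^*+L+1$ is reached from that range in zero or more steps of length $n$. Therefore
$$S_j\ge S_{i^*}-\sum_{k=0}^L|A_{t+n-1+k}|.$$
If the last sum is at most $\eta$, then $\Gamma_{i^*}$ holds. Markov's inequality gives
$$n\langle\mathbf 1_{\Gamma_t}\rangle\ge1-(L+1)\langle|A_t|\rangle/\eta.$$
Together with (7), this yields $\langle|A_t|\rangle\ge b\eta\beta_L/(n+(L+1)\beta_L)$. The denominator is bounded because $\beta_L\le\gamma^L$. ∎

### E. Proof of Lemma 5

Let $Z_t:=J_t-\hat J_t$ and $e_t:=H(r)-\mathbb E[\hat J_t\mid\mathcal F_{t-L}]$. For $t\ge L$, (1) gives $\mathbb E[Z_t+\delta_t\mid\mathcal F_{t-L}]=e_t$. Hence
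$$\mathbb E[(Z_t+\delta_t)^2]=\mathbb E[Z_t^2]+2\mathbb E[\delta_te_t]-\mathbb E[\delta_t^2]\le\mathbb E[Z_t^2]+\mathbb E[e_t^2].$$
Also $Z_t+\delta_t=Z_{t+1}+(\hat\ell_t-\ell_t)$, and the two terms on the right have a nonnegative product. Therefore
$$\mathbb E[(\hat\ell_t-\ell_t)^2]\le\mathbb E[e_t^2]+\mathbb E[Z_t^2]-\mathbb E[Z_{t+1}^2].$$
The sequence $\mathbb E[Z_t^2]$ is bounded. Averaging and Jensen's inequality give $\langle\ell_t-\hat\ell_t\rangle^2\le\mathbb E[e_0^2]$. By (2) and (3), the cost difference equals $(h+p)\langle\ell_t-\hat\ell_t\rangle$.

With constant arrivals $r$ and initial stock $x$, the stock after $L$ periods is distributed as
$$W_L-\min_{0\le k\le L}W_k+\Big(x+\min_{0\le k\le L}W_k\Big)^+.$$
So $\mathbb E[\hat J_t\mid\mathcal F_{t-L}]$ is a constant plus $g_L(\hat J_{t-L})$. It follows that $\mathbb E[e_0^2]\le\mathbb E[g_L(\hat J_0)^2]$. ∎

### F. Proof of Lemma 6

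The variables $X_t$ and $D_t$ are independent, $X_t-D_t=J_{t+1}-\ell_t$, and $J_{t+1}\ell_t=0$. Thus
$$\operatorname{Var}[X_t]+\sigma^2=\operatorname{Var}[J_{t+1}]+\operatorname{Var}[\ell_t]+2\mathbb E[J_{t+1}]\mathbb E[\ell_t].$$
For the stationary constant order system, whose inventory has finite variance by Appendix B(c), this is the first claim.

Under $P_\xi$ and for $t\ge L$, (1) gives $X_{t+1}-\xi=J_{t+1}-\mathbb E[J_{t+1}\mid\mathcal F_{t+1-L}]$. So $\operatorname{Var}[X_{t+1}]\le\operatorname{Var}[J_{t+1}]$. Moreover, $\mathbb E[J_{t+1}]=\xi-\mu+\mathbb E[\ell_t]$. Averaging and Jensen's inequality show that $x=\langle\ell_t\rangle$ satisfies
$$2x(\xi-\mu+x)\le\sigma^2.$$
For $\xi=r+\sigma^2/(2\varepsilon)$, the positive root of the corresponding equation is $\varepsilon$. Hence $x\le\varepsilon$, and (2) gives $\mathcal C(P_\xi)\le h\sigma^2/(2\varepsilon)+p\varepsilon$. Subtracting (3) completes the proof. ∎

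### G. Proof of Lemma 7

Write $Y=D_0-r$, $J=\hat J_0$, $\ell=\hat\ell_0$ and $\kappa=\mathbb E|Y|^3/\mathbb E[Y^2]$. For $y>0$, let $\psi(x):=((2y-x)^+)^2$. Since $(J-Y)^+$ has the same law as $J$,
$$\mathbb E[\psi(J-Y)-\psi(J)]=4y\varepsilon+\mathbb E[\ell^2].$$
The function $\psi$ is convex, and it is quadratic on $(-\infty,2y]$. Hence
$$\psi(J-Y)-\psi(J)\ge-\psi'(J)Y+Y^2\mathbf 1\{J\le y,\ |Y|\le y\}.$$
The first term has nonnegative mean, because $J$ and $Y$ are independent, $\psi'\le0$ and $\mathbb E[Y]>0$. Also $\mathbb E[Y^2;|Y|>3\kappa]\le\mathbb E[Y^2]/3$. For $y\ge3\kappa$ we obtain
$$\mathbb P\{J\le y\}\le\frac{3(4y\varepsilon+\mathbb E[\ell^2])}{2\mathbb E[Y^2]}.$$
Finally, $\ell^2\le3\kappa\ell+Y^2\mathbf 1\{Y>3\kappa,\ J\le Y\}$. Conditioning on $Y$ gives
$$\mathbb E[\ell^2]\le3\kappa\varepsilon+6\kappa\varepsilon+\tfrac12\mathbb E[\ell^2].\qquad∎$$

### H. Proof of Lemma 8

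Write $z=z(P_\xi)$ and take $t>2L$. Since $\mathbb E[B_tJ_{t+1}]\ge\lambda(\xi-g)$, we have $\xi\le g+z$. For $i>L$, (1) gives
$$\mathbb E[q_i]=\mathbb E[\min\{X_{i-1},D_{i-1}\}]\le m+\lambda\xi.$$
Let $N_t:=\{B_{t-L}=\dots=B_{t-1}=0\}$, an event of probability $\rho$. Put $y_t:=\mathbb E[X_t;N_t^c]\ge0$.

**Stock after a bulk period.** If $i$ is the last bulk period in $[t-L,t-1]$, the inventory balance gives
$$X_t\le V_{[t-L,t-1]}+q_{[i+1,t]}-U_{[i+1,t-1]}.$$
The event that this period is $i$ depends only on $B_{t-L},\dots,B_{t-1}$. It is therefore independent of the orders and regular demands in this expression. Their difference has mean at most $m+\theta\xi$. Since $1-\rho\le\theta$ and $\xi\le g+z$,
$$\langle y_t\rangle\le\theta z+\theta(m+\theta\xi)\le\theta m+\theta^2g+(\theta+\theta^2)z.\tag{8}$$

**The pipeline after a leadtime without bulk periods.** Let $Q_t:=q_{[t+1,t+L]}-Lm$, which is $\mathcal F_t$-measurable. On $N_{t+L}$ we have
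$$X_{t+L}\ge X_t+q_{[t+1,t+L]}-U_{[t,t+L-1]}.$$
Thus (1) implies $\xi\ge\rho(X_t+Q_t)$. Take expectations on $N_t$, divide by $\rho$, and use $\mathbb E[X_t]=\xi$. This gives
$$\mathbb E[Q_t;N_t]\le\xi-\mathbb E[X_t;N_t]=y_t.\tag{9}$$

**Losses after the next bulk period.** Let $E_t:=\{B_t=1\}\cap N_{t+L+1}$, an event of probability $\lambda\rho$. On $E_t$,
$$V_{[t,t+L]}=J_{t+1}+\ell_{[t+1,t+L]}\ge(U_{[t+1,t+L]}-Lm)-Q_t.$$
Since $V\ge0$, we may restrict the expectation further to $N_t\cap\{U_{[t+1,t+L]}>Lm\}$. Independence and (9) give
$$\mathbb E[V_{[t,t+L]};E_t]\ge\lambda\rho(\rho\omega-y_t).$$
The intervals $[t,t+L]$ for which $E_t$ occurs are disjoint. Averaging therefore gives $z\ge\rho^2\omega-\langle y_t\rangle$. Combining this with (8) proves the lemma. ∎

### I. Proof of Lemma 9

The strict form of Jensen's inequality gives $r<\mu$.

The regular sales lost between a bulk period $i$ and the next one are at most $\sup_{k\ge0}(U_{[i+1,i+k]}-kr)$. This supremum is independent of $B_i$. By Kingman (1962), its mean is at most $v/(2(r-m))$. Bulk periods occur at rate $\lambda$, so
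$$\mathbb E[(1-B_t)\hat\ell_t]\le\frac{\lambda v}{2(r-m)}.$$

Since $\varphi(u)\le1$, the sequence $e^{uW_k}$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P\{\hat J_t>x\}\le e^{-ux}$. Hence
$$\mathbb E[B_t\hat J_{t+1}]\le\lambda\mathbb E[(\hat J_t+r-a)^+]\le\lambda e^{-u(a-r)}/u.$$
Add the two bounds and divide by $\lambda$. ∎
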